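# A homotopy method for normal maps and the evaluation complexity of nonmonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C\subset\mathbb R^n$ be any compact convex set, for instance the box of a mixed complementarity problem with finite bounds. Let $f$ be $L$-Lipschitz in the Euclidean norm and not necessarily monotone. We show that the number of evaluations of $f$ needed to solve the variational inequality to gap $\epsilon$ is governed by the packing number of $C$ at the scale $\delta=\sqrt{\epsilon/L}$. A piecewise linear homotopy with a random starting vector, applied to a reduced form of the normal map, uses an expected number of evaluations that is polynomial in the packing number at a constant multiple of $\delta$. Every randomized algorithm needs at least of the order of the eighth root of the packing number at another constant multiple of $\delta$, divided by $(1+\operatorname{diam}C/\delta)^{1/2}$. All constants are absolute. Evaluations and pivots are counted, while geometric computations with $C$ are not.

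## 1 Introduction

Given a nonempty compact convex set $C\subset\mathbb R^n$ and a continuous function $f:C\to\mathbb R^n$, the variational inequality asks for a point $z\in C$ at which

$$\operatorname{gap}(z)=\max_{y\in C}\,\langle f(z),z-y\rangle$$

vanishes. When $C$ is a box $[l,u]$, this is the mixed complementarity problem. Writing $\pi_C$ for the Euclidean projection onto $C$, the solutions are the projections of the zeroes of Robinson's normal map [17],

$$f_C(x)=f(\pi_C(x))+x-\pi_C(x).$$

Ferris, Munson and Ralph [9] look for such a zero by following the homotopy $(1-t)(x-a)+tf_C(x)$ from a generic vector $a$, using complementary pivoting on piecewise linear models. They report the number of function evaluations on test problems, but give no bound on it. They also note that a workable corrector tolerance seems to depend on the distance of the path from degenerate points. They end by suggesting a different homotopy and an automatic reformulation of the problem.

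Behind these suggestions lie two questions. How few evaluations can a well chosen homotopy use when $f$ is not monotone? Could some other kind of algorithm do much better?

We answer both, up to polynomial relations, for every compact convex set. Let $f$ be $L$-Lipschitz and let $D$ be the diameter of $C$. Let $N(C,r)$ be the largest number of points of $C$ with mutual distances greater than $r$. If $Q$ is the number of evaluations that a randomized algorithm needs in the worst case to reach gap $\epsilon$, we prove

$$c_2\,\frac{N(C,10^5\delta)^{1/8}}{(1+D/\delta)^{1/2}}-1\;\le\;Q\;\le\;2\big(2N(C,2^{-22}\delta)\big)^{c_1},\qquad \delta=\sqrt{\epsilon/L},$$

with absolute constants $c_1,c_2>0$. The upper bound is attained by a probability-one homotopy. Its mesh is fixed in advance and does not depend on any condition number or distance to degeneracy.

The square root in $\delta$ is the main point. The usual exhaustive method tabulates $f$ on an $r$-net and solves the problem for a Lipschitz interpolant. This guarantees a gap of $2LDr$, so it uses a net of the much finer scale $\delta^2/(2D)$. On the unit simplex in high dimension, such a net has $n^{\Theta(L^2/\epsilon^2)}$ points, whereas the true complexity is $n^{\Theta(L/\epsilon)}$.

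Earlier bounds that we know of concern particular sets. For fixed points on a cube, an exponential lower bound is due to Hirsch, Papadimitriou and Vavasis [10], and matching bounds in the maximum norm are due to Chen and Deng [6]. Rubinstein [18] gave an exponential lower bound in the Euclidean norm. Anagnostides, Panageas and Yan [3] study the role of geometry for variational inequalities over $\ell_p$ balls, so our example on those balls should be read alongside their work. For general convex sets, a qualitative precursor is the theorem of Lin and Sternfeld [13], which links approximate fixed points of Lipschitz maps to total boundedness.

The closest analysis of a homotopy method is that of Attias, Dagan, Daskalakis, Yao and Zampetakis [5]. For maps with a Lipschitz Jacobian on the Euclidean ball, they obtain a smoothed bound exponential in $n$ and a worst-case bound $(1/\epsilon)^{O(n)}$. Random projections were used to reduce the dimension of affine variational inequalities in [15]. Our bounds need only Lipschitz continuity, hold for each set $C$ individually, and do not otherwise involve $n$.

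Section 2 states the theorem and two tools. Section 3 constructs and analyzes the homotopy method. Section 4 proves the lower bound, and Section 5 evaluates the bounds for some familiar sets.

## 2 Background

### 2.1 Stopping tests and the main theorem

Norms are Euclidean and $B$ is the closed unit ball. A set is *$r$-separated* if its mutual distances exceed $r$. A maximal $r$-separated subset of a set comes within distance $r$ of every point of that set.

Let $K=C-C$, a compact convex set containing $0$. Then

$$D\le N(C,1),\qquad N(K,4)\le N(C,1)^2. \tag{2.1}$$

The first inequality follows by spacing points along a diameter. The second holds because $K$ is covered by $N(C,1)^2$ balls of radius $2$.

Define the seminorm $|u|_C=\max_{k\in K}\langle u,k\rangle$, which is at most $D\|u\|$. If $z=\pi_C(x)$, then $\langle x-z,z-y\rangle\ge0$ for all $y\in C$. Therefore

$$\operatorname{gap}(\pi_C(x))\le |f_C(x)|_C. \tag{2.2}$$

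Given $L,\epsilon>0$, put $\delta=\sqrt{\epsilon/L}$. We consider two stopping tests for $x\in\mathbb R^n$, the second being of the kind used in [9]:

$$\operatorname{gap}(\pi_C(x))\le\epsilon,\qquad\qquad \|(f/L)_C(x)\|\le\delta/15. \tag{2.3}$$

An algorithm knows $C$, $L$ and $\epsilon$. It learns about $f$ only through evaluations at points that it chooses adaptively.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ for which the following hold for every $n$, every nonempty compact convex $C\subset\mathbb R^n$, and all $L,\epsilon>0$.*

1. *For each $L$-Lipschitz $f:C\to\mathbb R^n$, the algorithm of Section 3.3 stops with probability one at a point passing both tests in (2.3). Its expected numbers of pivots and of evaluations of $f$ are at most*
$$\big(2N(C,2^{-22}\delta)\big)^{c_1}.$$

2. *Suppose a randomized algorithm makes at most $Q$ evaluations. Suppose also that, for each $L$-Lipschitz $C^\infty$ function $f:\mathbb R^n\to\mathbb R^n$, its output passes at least one of the tests with probability at least $1/2$. Then*
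$$Q+1\ge c_2\,(1+D/\delta)^{-1/2}\,N(C,10^5\delta)^{1/8}.$$
*This remains true if each evaluation also returns the derivatives of $f$ of all orders.*

Some factor depending on $D/\delta$ is needed in part 2. If $C$ is a long segment, its packing number is about $D/\delta$, but bisection uses only logarithmically many evaluations.

For $\eta,\mu>0$, replacing $C$ by $C/\eta$ and $f(z)$ by $\mu f(\eta z)$ changes $(L,\epsilon,\delta)$ to $(\mu\eta L,\mu\epsilon/\eta,\delta/\eta)$. The tests and the assertions of the theorem are invariant under this change. We may therefore prescribe the values of $L$ and $\delta$ in the proof of each part.

### 2.2 Codes and projections

The first tool describes a finite set by a few real parameters in a Lipschitz manner. The idea of combining a Johnson–Lindenstrauss embedding [11] with Lipschitz extension in both directions is taken from Cohen, DeVore, Petrova and Wojtaszczyk [7]. We use the familiar tradeoff between dimension and distortion, see [14]. The proof is in the Appendix.

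**Lemma 2** *Let $S\subset\mathbb R^n$ be closed and convex, let $P\subset S$ be finite and nonempty, and let $q\ge8$ and $\sigma>0$. There are an integer $m\ge1$ with $q^m\le q|P|^8$, a $\sigma$-Lipschitz map $e:\mathbb R^n\to\mathbb R^m$ vanishing at some point of $P$, and a $(q/\sigma)$-Lipschitz map $d:\mathbb R^m\to S$, such that $d(e(p))=p$ for all $p\in P$.*

The second tool is the source of the square root. Projection onto a multiple of $K$ leaves a remainder that is quadratically small in the seminorm.

**Lemma 3** *Let $\lambda>0$, $u\in\mathbb R^n$ and $p=\pi_{\lambda K}(u)$. Then $\|p\|\le\|u\|$, $\|u-p\|\le\|u\|$, and*
$$|u-p|_C\le\|u\|^2/(4\lambda).$$

**Proof** The first two inequalities hold because $0\in\lambda K$. For $k\in K$, the projection inequality gives
$$\lambda\langle u-p,k\rangle\le\langle u-p,p\rangle\le\|u\|\|p\|-\|p\|^2\le\|u\|^2/4. \qquad\square$$

We shall alternate these two lemmas over a sequence of scales. This is a continuous counterpart of the iteration arguments used for duality of entropy numbers in Hilbert space [19, 4]. The duality theorems themselves are not needed.

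## 3 Homotopy method

### 3.1 Tracing a piecewise linear path

We first treat a fixed point problem in $\mathbb R^m$. The path following procedure is the classical one [8, 2]. Averaging its number of pivots over a random vector is in the spirit of Renegar [16].

Let $T:\mathbb R^m\to\mathbb R^m$ be $\ell_i$-Lipschitz in its $i$th variable, with $\|T\|\le R$ for some $R>0$. Let $U\subset\mathbb R^m$ be a compact convex set containing the ball of radius $\rho>0$ about $0$. Put

$$\Pi=\prod_{i=1}^m(1+\ell_i),\qquad h=\frac{\rho}{1+\sum_i(1+\ell_i)},\qquad k=\lceil R/h\rceil .$$

Divide $\mathbb R^m\times[0,1]$ into boxes by the grid $h\mathbb Z^m\times\{0,1/k,\dots,1\}$. Divide each box into its $(m+1)!$ Freudenthal simplices. The vertices of such a simplex form a chain in which each coordinate is increased once by one grid step.

Let $\widetilde\Phi$ be the piecewise linear interpolant of $\Phi(y,t)=y-tT(y)$ on this triangulation. Our homotopy is

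$$H^a(y,t)=\widetilde\Phi(y,t)-a. \tag{3.1}$$

Note that $H^a(y,0)=y-a$.

**Lemma 4** *Suppose the range of $T$ is covered by $M$ translates of $U$, and let $a$ be uniformly distributed in $U$. With probability one, the zero path of $H^a$ from $(a,0)$ ends at a point $(y,1)$ with $y-T(y)\in2U$. Each pivot needs one evaluation of $T$, and the expected number of pivots is at most*
$$2(m+1)(m+2)\,k\,M\,3^m\,\Pi. \tag{3.2}$$

**Proof** Almost surely, $a$ is not in the image under $\widetilde\Phi$ of any face of dimension less than $m$. In that case the zero set meets each simplex either not at all, or in a segment joining relative interior points of two distinct facets [8, 2]. A pivot passes to the next simplex and needs the value at one new vertex.

The zero set is bounded, since $T$ is, and its only point with $t=0$ is $(a,0)$. Hence the path from this point reaches $t=1$ after finitely many pivots.

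Within a box, changing $y_i$ changes $\Phi$ by at most $(1+\ell_i)h$, and changing $t$ changes it by at most $R/k\le h$. So the image of a box under $\Phi$ has diameter at most $\rho$. Every value of $\widetilde\Phi$ on the box is then within $\rho$ of every value of $\Phi$ there. At the endpoint this gives $y-T(y)\in a+U\subset2U$.

Consider a facet of a simplex. The successive differences of the images of its vertices are $m$ of the $m+1$ increments of $\Phi$ along the chain, except that one may be the sum of two consecutive increments. By multilinearity and Hadamard's inequality, the image of the facet has volume at most $2h^m\Pi/m!$. The expected number of simplices of a given box that meet the zero set is therefore at most

$$(m+1)!\,(m+2)\,\frac{2h^m\Pi}{m!\,\operatorname{vol}U}. \tag{3.3}$$

Only boxes on which $\widetilde\Phi$ takes a value in $U$ contribute. Let $Y\times[t_0,t_0+1/k]$ be such a box. Then $y-t_0T(y)\in2U$ for every $y\in Y$, so
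$$Y\subset t_0T(\mathbb R^m)+2U.$$
The set on the right is covered by $M$ translates of $3U$. Each of the $k$ layers thus has at most $M3^m\operatorname{vol}U/h^m$ contributing boxes. Multiplying by (3.3) gives (3.2). $\square$

The bound is linear in $1/h$, while the size of the grid grows like $h^{-m}$. This is what will allow us to use a set $U$ that is very thin in some directions.

### 3.2 Reduction of the normal map

For the rest of Section 3 take $L=1$ and $\delta=2^{22}$, so that $\epsilon=2^{44}$. Write $N=N(C,1)$. The function $v(z)=z-f(z)$ is $2$-Lipschitz, and

$$f_C(x)=x-v(\pi_C(x)).$$

A coarse description of $z=\pi_C(x)$ determines $v(z)$ up to a bounded Euclidean error. By (2.2), that error only has to be cancelled in the seminorm $|\cdot|_C$. We cancel it by successively smaller corrections, each of which is described by a few parameters.

**Scales**

Define $s_j=2^{(j+5)^2}$ for $j\ge-2$ and $q_j=2^{j+3}$ for $j\ge0$. Set $\rho_0=1$ and, for $j\ge1$,

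$$r_j=\frac{2^{43-j}}{s_j},\qquad \lambda_j=\frac{r_j}{s_j},\qquad \rho_j=\lambda_js_{j-2}.$$

Since $s_{j-2}s_{j+1}/s_j^2=2^{-2j-5}$, we have

$$r_1=64=8q_0\rho_0,\qquad 4q_j\rho_j=2^{1-j}r_{j+1}\le r_{j+1}\quad(j\ge1). \tag{3.4}$$

Also $\sum_{j\ge1}r_j\le128$ and $\sum_{j\ge1}r_js_j=2^{43}$.

Let $J\ge0$ be the least integer with $s_{J+1}\ge D$. By (2.1),

$$s_j\le N\qquad(1\le j\le J). \tag{3.5}$$

Define
$$S_0=C,\qquad S_j=(\lambda_jK)\cap(r_jB)=\lambda_j(K\cap s_jB)\quad(1\le j\le J),$$
and let $P_j$ be a maximal $\rho_j$-separated subset of $S_j$ for $0\le j\le J$. Because $K$ is convex, all these scales together cost no more than a fixed power of $N$.

**Lemma 5** $\ \prod_{j=0}^J|P_j|\le N^7$.

**Proof** Let $I$ consist of the indices in $\{1,\dots,J\}$ from one residue class modulo $3$. For any choice of points $\xi_j\in P_j/\lambda_j$ with $j\in I$, the sum $\sum_{j\in I}2^{-j}\xi_j$ lies in $K$.

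Take two different choices, and let $j$ be the largest index at which they differ. Their $j$th points are more than $s_{j-2}$ apart, and each earlier point has norm at most $s_{j-3}$. The distance between the two sums therefore exceeds
$$2^{-j}s_{j-2}-2s_{j-3}=(2^{j+5}-2)\,s_{j-3}>4.$$
Hence $\prod_{j\in I}|P_j|\le N(K,4)\le N^2$. There are three residue classes, and $|P_0|\le N$. $\square$

**The reduced map**

Apply Lemma 2 to $P_j\subset S_j$ with $q=q_j$ and $\sigma=2^{-j}$. This gives maps $e_j:\mathbb R^n\to\mathbb R^{m_j}$ and $d_j:\mathbb R^{m_j}\to S_j$, none of which depends on $f$. Let $m=\sum_{j=0}^Jm_j$.

For $y=(y_0,\dots,y_J)\in\mathbb R^m$, compute in order

$$
\begin{aligned}
b&=v(d_0(y_0)), & x&=b+\sum_{j=1}^Jd_j(y_j),\\
p_0&=\pi_C(x), & u_1&=v(p_0)-b,\\
p_j&=\pi_{S_j}(u_j), & u_{j+1}&=p_j-d_j(y_j)\qquad(j=1,\dots,J).
\end{aligned}\tag{3.6}
$$

Now set

$$T(y)=\big(e_0(p_0),\dots,e_J(p_J)\big),\qquad U=\{y:\|y_j\|\le2^{-j}\rho_j,\ 0\le j\le J\}. \tag{3.7}$$

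An evaluation of $T$ uses two evaluations of $f$, both at points of $C$.

**Lemma 6** *If $y-T(y)\in2U$, then the point $x$ in (3.6) satisfies $|f_C(x)|_C\le2^{43}$ and $\|f_C(x)\|\le128$. In particular, it passes both tests in (2.3).*

**Proof** For $0\le j\le J$, choose $p\in P_j$ within distance $\rho_j$ of $p_j\in S_j$. Then $\|y_j-e_j(p)\|\le3\cdot2^{-j}\rho_j$. Applying $d_j$ gives $\|d_j(y_j)-p\|\le3q_j\rho_j$, and so
$$\|d_j(y_j)-p_j\|\le4q_j\rho_j.$$
Since $v$ is $2$-Lipschitz, (3.4) now yields $\|u_j\|\le r_j$ for $1\le j\le J+1$.

For $1\le j\le J$, the projection of $u_j$ onto $\lambda_jK$ has norm at most $r_j$ by Lemma 3. It therefore lies in $S_j$ and equals $p_j$. The same lemma gives
$$\|u_j-p_j\|\le r_j,\qquad |u_j-p_j|_C\le r_j^2/(4\lambda_j)=r_js_j/4.$$
Moreover $|u_{J+1}|_C\le Dr_{J+1}\le r_{J+1}s_{J+1}$.

The recursion (3.6) telescopes:
$$-f_C(x)=u_1-\sum_{j=1}^Jd_j(y_j)=\sum_{j=1}^J(u_j-p_j)+u_{J+1}.$$
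Summing the estimates proves the two inequalities. The tests follow from (2.2), $\epsilon=2^{44}$ and $\delta=2^{22}$. $\square$

### 3.3 Formal homotopy algorithm

> **Homotopy algorithm**, given $C$, $L$, $\epsilon$ and evaluations of $f$.
>
> Rescale so that $L=1$ and $\delta=2^{22}$.
>
> Construct the sets $S_j$, $P_j$ and the maps $e_j$, $d_j$ for $0\le j\le J$.
>
> Define $T$ and $U$ by (3.6) and (3.7), and draw $a$ uniformly from $U$.
>
> Starting at $(a,0)$, pivot along the zero path of (3.1) until a point $(y,1)$ is reached. Use the constants $\ell_i$, $R$, $\rho$ given in the proof below.
>
> Compute $x$ from $y$ by (3.6), undo the scaling, and return $x$.

**Proof of Theorem 1, part 1** We verify the hypotheses of Lemma 4 and bound each factor in (3.2). Put $\Theta=\prod_{j=0}^Jq_j^{m_j}$. By (3.5),
$$\prod_{j=0}^Jq_j=2^{(J+1)(J+6)/2}\le8N.$$
Lemmas 2 and 5 then give
$$8^m\le\Theta\le8N^{57}. \tag{3.8}$$

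*Covering.* The $j$th block of $T(y)$ is within $2^{-j}\rho_j$ of $e_j(P_j)$. So the range of $T$ is covered by $M\le N^7$ translates of $U$.

*Outer radius.* Each $e_j$ vanishes somewhere in $S_j$, so $\|T\|\le\sum_j\operatorname{diam}S_j\le N+256$. Take $R=N+256$.

*Inner radius.* We have $\rho_0=1$. For $1\le j\le J$, (3.5) gives
$$2^{-j}\rho_j=2^{43-2j}s_{j-2}/s_j^2\ge s_j^{-2}\ge N^{-2}.$$
Take $\rho=N^{-2}$.

*Lipschitz constants.* Change the block $y_j$ alone, by a vector of length $\eta$. Then $d_j(y_j)$ moves by at most $\beta=2^jq_j\eta$.

If $j=0$, then $b$, $x$ and $p_0$ move by at most $2\beta$, while $u_1$ and the remaining $p_i$ move by at most $6\beta$. If $j\ge1$, then $p_0$ moves by at most $\beta$, $u_1$ by at most $2\beta$, and the remaining $p_i$ by at most $3\beta$.

In either case $T$ moves by at most $\sum_i2^{-i}\,6\beta\le\tfrac32q_j^2\eta$. We may take $\ell_i=\tfrac32q_j^2$ for every coordinate $i$ of block $j$. Then $1+\ell_i\le q_j^3$, so $\Pi\le\Theta^3$.

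Finally, $k\le1+(m+1)\Pi R/\rho$. By (3.8), every factor in (3.2) is at most a fixed power of $2N$. Each pivot uses two evaluations of $f$, and forming $x$ uses one more. Lemma 6 shows that the output passes both tests. $\square$

## 4 Lower bound

We hide a polygonal curve in $C$ and construct a problem whose approximate solutions all lie near its end. The field points forward on the curve and backward just outside it, as in [10, 18]. What has to be shown is that this can be done in an arbitrary convex set, knowing only its packing number.

Throughout this section $L=201$ and $\delta=1/20$, so that $\epsilon=201/400$. Write $N=N(C,5000)$.

### 4.1 Placing a complete graph in $C$

**Lemma 7** *There is an absolute constant $c>0$ with the following property. Let $M$ be an integer with $4\le M\le cN^{1/4}/(1+D)$. After a rigid motion, there are points $p_1,\dots,p_M\in\mathbb R^{n-2}$ such that*
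$$C_1=\operatorname{conv}\{p_1,\dots,p_M\}\times[0,100]^2\subset C,$$
*and the segments $[p_i,p_j]$ and $[p_k,p_l]$ are at distance at least $100$ whenever $i,j,k,l$ are distinct.*

**Proof** If $C$ lay within distance $1250$ of the line through a diameter, projection onto that line would give $N\le1+D/2500$. For $c\le1$ this contradicts $M\ge4$. Hence $C$ contains a triangle with longest side $D$ and corresponding height greater than $1250$. Its inradius is at least a third of that height, and so exceeds $400$.

Put the origin at the incenter, and let $E$ be the plane of the triangle. For each $z\in C$, the disc of radius $200$ parallel to $E$ and centered at $z/2$ lies in $C$.

Halve a $5000$-separated set of $N$ points. The projections of the halved points onto $E$ are covered by $O((1+D)^2)$ discs of radius $50$. Keep the points belonging to a most populated disc. Move each of them parallel to $E$, by at most $50$, so that they all have the same projection.

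After a translation we have a $2400$-separated set $P\subset E^\perp$ with $|P|\ge c'N/(1+D)^2$, where $c'>0$ is absolute. Each point of $P$ is the center of a disc of radius $150$ that is parallel to $E$ and lies in $C$. Thus $\operatorname{conv}P\times[0,100]^2\subset C$.

Choose $p_1,\dots,p_M$ independently and uniformly from $P$. Suppose $[p_i,p_j]$ and $[p_k,p_l]$ are within distance $100$, where the four indices are distinct. Then
$$\|(1-s)p_i+sp_j-(1-t)p_k-tp_l\|\le200$$
for some $(s,t)$ in a fixed grid of $O((1+D)^2)$ points of $[0,1]^2$.

For a given $(s,t)$, one of $p_i,p_j$ has coefficient at least $1/2$. Conditionally on the other three points, it must lie in a specified ball of radius $400$. This has probability at most $1/|P|$. The total probability of failure is therefore $O(M^4(1+D)^4/N)$, which is less than $1$ when $c$ is small. $\square$

Since $M\ge4$, the separation by $100$ also holds for the convex hulls of any two disjoint index sets of size one or two.

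### 4.2 A map that follows a curve

Write the points of $C_1$ as $(w,\alpha,\beta)$. Let $i_1=1,i_2,\dots,i_M$ be an ordering of the indices. It determines a polygonal curve $\Gamma$ as follows.

The curve starts at $o=(p_1,100,0)$ and descends to $(p_1,0,0)$. For $1\le k<M$, its $k$th *link* runs from $(p_{i_k},0,\beta_k)$ to $(p_{i_{k+1}},0,\beta_k)$, where $\beta_k=0$ for odd $k$ and $\beta_k=100$ for even $k$. Successive links are joined by a segment in the $\beta$ direction.

Consecutive segments of $\Gamma$ are orthogonal. Nonconsecutive segments are at distance at least $100$, because they either involve disjoint sets of indices or are successive links with different $\beta$. So the arc length parametrization $\gamma:[0,\ell]\to C_1$ satisfies

$$\|\gamma(s)-\gamma(s')\|\ge\min\{100,\,|s-s'|/\sqrt2\}\qquad(s,s'\in[0,\ell]). \tag{4.1}$$

Let $\omega(z)$ be the distance from $z$ to $\Gamma$, and let $\gamma(s_0)$ be a nearest point. When $\omega(z)<4$, define
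$$\tau(z)=\min\{s+2\|z-\gamma(s)\| : s\in[0,\ell],\ \|z-\gamma(s)\|\le40\}.$$
By (4.1), every admissible $s$ satisfies
$$s+2\|z-\gamma(s)\|\ge s_0-\sqrt2\,\omega+(2-\sqrt2)\|z-\gamma(s)\|,$$
while $s=s_0$ gives the value $s_0+2\omega$. Hence

$$|\tau-s_0|\le2\omega, \tag{4.2}$$

and every minimizer has $\|z-\gamma(s)\|\le6\omega<24$. A minimizer therefore stays admissible when $z$ moves slightly, and $\tau$ is locally $2$-Lipschitz.

Define $G_0:C_1\to C_1$ by setting $\alpha$ to $100$ and moving $(w,\beta)$ a distance $100$ straight toward $(p_1,0)$, stopping there if it is reached. This map is $1$-Lipschitz, and
$$\min\{100,\|z-o\|\}\le\|G_0(z)-z\|\le142.$$

Extend $\gamma$ to be constant before $0$ and after $\ell$. Define $G:C_1\to C_1$ by

$$G(z)=\begin{cases}
\gamma(\tau+40)&\text{if }\omega\le1,\\
\gamma(\tau+120-80\omega)&\text{if }1\le\omega\le2,\\
(3-\omega)\,\gamma(\tau-40)+(\omega-2)\,G_0(z)&\text{if }2\le\omega\le3,\\
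G_0(z)&\text{if }\omega\ge3.
\end{cases}$$

**Lemma 8** *The map $G$ has the following properties.*

1. *It is $200$-Lipschitz.*
2. *If $\|G(z)-z\|<1$, then $\|z-\gamma(\ell)\|\le43$.*
3. *The value $G(z)$ is determined by $z$ and the oriented segments of $\Gamma$ that come within distance $49$ of $z$.*

**Proof** By (4.2), each point of $\Gamma$ appearing in the formula for $G(z)$ is within arc length $46$ of $\gamma(s_0)$. The whole arc between them is thus within distance $49$ of $z$.

For part 1, the four formulas agree where their closed regions overlap. Their local Lipschitz constants are at most $2$, $82$, $2+49+142$ and $1$, respectively. Since $C_1$ is convex, the assertion follows.

For part 3, at most two segments come within distance $49$ of $z$, and if there are two they are consecutive. They contain all the points and arcs used to define $G(z)$, and they determine the arc length parameter on those arcs up to an additive constant. That constant does not affect $G(z)$.

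For part 2 we take the regions in turn.

If $\omega\ge3$, then $\|z-o\|\ge3$, so the displacement is at least $3$. If $1\le\omega\le2$, then $G(z)\in\Gamma$, so the displacement is at least $1$.

If $\omega\le1$ and $\tau+40\le\ell$, then (4.1) and (4.2) give a displacement of at least $38/\sqrt2-1$. If $\omega\le1$ and $\tau+40>\ell$, then $\ell-s_0<42$, and $z$ is within $43$ of $\gamma(\ell)$.

It remains to consider $2\le\omega\le3$. If $\tau\le40$, then $s_0\le46$, so $\gamma(s_0)$ lies on the first segment. In this case $G_0(z)=\gamma(\tau-40)=o$, and the displacement is at least $\omega$.

If $\tau>40$, put
$$V=\gamma(\tau-40)-\gamma(s_0),\qquad W=G_0(\gamma(s_0))-\gamma(s_0).$$
We have $\|V\|\ge34/\sqrt2>24$. The $\alpha$ component of $V$ is nonnegative, because $\alpha$ never increases along $\Gamma$.

If $\gamma(s_0)$ is on the first segment, then $W$ points in the positive $\alpha$ direction and has length $s_0\ge34$. Otherwise $W$ has $\alpha$ component $100$, and its remaining part has norm at most $100$. In both cases the angle between $V$ and $W$ is at most $135^\circ$.

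Every convex combination of $V$ and $W$ therefore has norm at least $24/(2\sqrt2)>8$. The vector $G(z)-z$ differs from such a combination by at most $2\omega\le6$, so its norm exceeds $2$. $\square$

### 4.3 Counting evaluations

**Proof of Theorem 1, part 2** Let $M=\lfloor cN^{1/4}/(1+D)\rfloor$, with $c$ from Lemma 7. It suffices to prove

$$M\le28(Q+1)^2. \tag{4.3}$$

We may assume $M\ge4$. Choose the ordering $i_2,\dots,i_M$ uniformly at random.

Let $\overline G$ be the convolution of $G\circ\pi_{C_1}$ with a smooth probability density supported in $10^{-3}B$. Then $\overline G$ is smooth and $200$-Lipschitz, takes values in $C_1\subset C$, and is within $0.2$ of $G\circ\pi_{C_1}$. Define
$$f(z)=z-\overline G(z),$$
which is smooth and $201$-Lipschitz.

*A successful output identifies $i_M$.* Let $x$ be the output and $z=\pi_C(x)$. Taking $y=\overline G(z)$ in the definition of the gap shows that $\operatorname{gap}(z)\ge\|f(z)\|^2$. Also $z-f(z)/L\in C$ by convexity, so nonexpansiveness of $\pi_C$ gives
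$$\|f(z)\|/L\le\|x-(z-f(z)/L)\|=\|(f/L)_C(x)\|.$$
Either test in (2.3) therefore implies $\|f(z)\|<0.8$.

With $z'=\pi_{C_1}(z)$, we obtain $\|z'-G(z')\|\le\|z-G(z')\|<1$. By Lemma 8, the $w$ component of $z'$ is within $43$ of $p_{i_M}$. This identifies $i_M$, since the points $p_i$ are at least $100$ apart.

*An evaluation reveals little.* Say that a *probe* of an index $i$ returns its position in the ordering, together with its predecessor and successor if they exist. We claim that two probes determine $f$ on a neighborhood of any given point $x$.

Let $\pi_{C_1}(x)=(w,\alpha,\beta)$. By Lemma 8, it is enough to know the oriented segments of $\Gamma$ within distance $49.5$ of this point. If no segment $[p_i,p_j]$ is within $49.5$ of $w$, there are none. Otherwise fix one such pair $i\ne j$. By Lemma 7, every relevant segment of $\Gamma$ involves $i$ or $j$, so probing these two indices reveals it. This proves the claim.

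Adding a final probe of the identified index, we obtain a strategy that makes at most $Q'=2Q+1$ probes and encounters $i_M$ with probability at least $1/2$.

*Many probes are needed.* The remaining argument is of a standard type, compare [1]. If $M\le3Q'$, then (4.3) holds, so assume $M>3Q'$.

Call an index *seen* once its position has been revealed. Initially only the index $1$ is seen, and each probe reveals at most three indices. Conditionally on the past, the position of an unseen index is uniform over the unseen positions, of which there are at least $M-3Q'$.

A probe of a seen index raises the largest seen position by at most one. So to encounter $i_M$, some probe of an unseen index must land in one of the last $Q'+1$ positions. It follows that
$$\frac12\le\frac{Q'(Q'+1)}{M-3Q'}.$$
Thus $M\le7Q'^2$, which gives (4.3). $\square$

## 5 Results

Let $Q$ be the least number of evaluations with which a randomized algorithm reaches gap $\epsilon$ on $C$, with probability at least $1/2$, for every $L$-Lipschitz $f$. Theorem 1 and Markov's inequality give the two-sided bound stated in the Introduction.

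Put $\kappa=L/\epsilon$. Let $w(C)=\mathbb E\max_{z\in C}\langle g,z\rangle$, for a standard Gaussian vector $g$, be the Gaussian width of $C$. The symbol $\asymp$ denotes equality up to positive factors depending only on the parameter $p$ or $s$.

**Corollary 9**

1. *There is an absolute constant $c$ such that $Q\le\exp\big(c(1+\kappa\,w(C)^2)\big)$ for every nonempty compact convex $C$. If $C$ is a polytope with $V$ vertices, then $Q\le\exp\big(c(1+\kappa D^2\log V)\big)$.*

2. *Let $C$ be the unit $\ell_p$ ball with $1\le p<2$, or the unit simplex, in which case take $p=1$. Let $\theta=p/(2-p)$. If $\kappa$ exceeds a constant depending on $p$, and $n\ge\kappa^{2\theta}$, then*
$$\log Q\asymp\kappa^\theta\log n.$$

3. *Let $C=[l,u]$ with $u_i-l_i=i^{-s}$ and $s>1/2$. Let $\theta=1/(2s-1)$. If $\kappa$ exceeds a constant depending on $s$, and $n\ge\kappa^\theta$, then*
$$\log Q\asymp\kappa^\theta.$$

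**Proof** Part 1 follows from Sudakov's inequality, which states that $\log N(C,r)\le c'w(C)^2/r^2$ for an absolute constant $c'$, and from the bound $w(C)\le D\sqrt{2\log V}$ for polytopes. See [20] for both.

For part 2, keeping the $k$ largest coordinates of a point of $C$ changes it by at most $k^{-1/(2\theta)}$. For $r\le1$, take $k=\lceil(4/r)^{2\theta}\rceil$ and cover the $k$-sparse vectors of $B$ by balls of radius $r/4$. This gives $N(C,r)\le(12n/r)^k$, and hence the upper bound.

Conversely, let $k$ be the largest even integer with $k^{-1/(2\theta)}\ge10^5\delta$. Then $k\asymp\kappa^\theta$ and $k\le10^{-10}\sqrt n$. A greedy choice gives at least
$$\binom nk\Big/\left(2^k\binom n{k/2}\right)\ge\left(\frac{n}{8ek}\right)^{k/2}\ge n^{k/4}$$
sets of $k$ indices whose pairwise intersections have size less than $k/2$. Their indicator vectors, multiplied by $k^{-1/p}$, lie in $C$ and are $k^{-1/(2\theta)}$-separated.

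For part 3, cut the $i$th side into $\lceil(k/i)^s\rceil$ equal pieces for each $i\le k$. This gives at most $(2e^s)^k$ boxes, each of diameter $O(k^{1/2-s})$. In the other direction, for $k\le n$ the set $C$ contains a $k$-dimensional cube of side $k^{-s}$. By Hoeffding's inequality and a greedy choice, at least $e^{k/8}$ of its vertices differ pairwise in more than $k/4$ coordinates. These vertices are $(k^{1/2-s}/2)$-separated. In both directions take $k\asymp\kappa^\theta$.

In parts 2 and 3, the factor $(1+D/\delta)^{1/2}$ is $O(\kappa^{1/4})$ and is absorbed when $\kappa$ is large. $\square$

In parts 2 and 3, for large $n$, the net used by the exhaustive method has $\kappa^{2\theta}$ in place of $\kappa^\theta$. The homotopy method thus takes the square root of this factor in the exponent, and Theorem 1 shows that no algorithm can improve it by more than a constant multiple.

These results have definite limits. The set $C$ must be bounded, and Lipschitz continuity is measured in the Euclidean norm. The cost of constructing nets and of computing projections and Lipschitz extensions is not included, and the constants are far too large for direct use. The upper bound concerns the homotopy (3.1) for the reduced problem, and we make no claim about the predictor-corrector code of [9]. We do not know whether a deterministic algorithm can match part 1 of Theorem 1.

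## Appendix

We use Kirszbraun's theorem [12]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.

**Proof of Lemma 2** By scaling, it is enough to treat $\sigma=1$. Let $m=1+\lfloor8\log|P|/\log q\rfloor$, so that
$$|P|^8<q^m\le q|P|^8.$$
Let $A$ be an $m\times n$ matrix of independent centered Gaussian entries of variance $1/m$.

For a unit vector $u$, the Chernoff bound for the chi-squared distribution shows that each of the events $\|Au\|^2\le s<1$ and $\|Au\|^2\ge s>1$ has probability at most $(s\exp(1-s))^{m/2}$. Since $q\ge8$, this is at most $q^{-m/4}$ for both $s=1/q$ and $s=q$.

A union bound over pairs of points of $P$ has total probability at most $|P|^2q^{-m/4}<1$. So for some $A$, the map $e(p)=Ap/\sqrt q$ satisfies
$$\|p-p'\|/q\le\|e(p)-e(p')\|\le\|p-p'\|\qquad(p,p'\in P).$$

Subtract a constant so that $e$ vanishes at a point of $P$. Extend $e$ from $P$ to $\mathbb R^n$, and its inverse from $e(P)$ to $\mathbb R^m$, by Kirszbraun's theorem. Composing the second extension with $\pi_S$ gives $d$. $\square$
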